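# A Short Proof of the Consistency of REVI Sampling on Finite Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Pearce and Branke (2017) that the REVI sampling policy eventually selects the best tool for every task. The setting has finitely many tasks and tools, a fixed Gaussian prior, and Gaussian noise of known variance. We bound each posterior variance after $N$ samples by a constant times $(1+\text{average gap between posterior means})/\sqrt{\log N}$. The bound holds for every data sequence and follows from one chain of inequalities. When the true values are drawn from the prior, its expectation gives the theorem. One further estimate gives almost sure consistency for every fixed set of true values in the support of the prior. The proof needs no limiting posterior, no continuity argument, and no analysis of which pairs are sampled infinitely often. It allows singular priors and zero noise.

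*Keywords:* Information Collection, Knowledge Gradient, Ranking and Selection, Gaussian Processes, Consistency

## 1. Introduction

We consider an experimenter who tests tools on tasks, one noisy measurement at a time, in order to assign each task its best tool. For this problem Pearce and Branke (2017) proposed the Regional Expected Value of Improvement (REVI) policy, which takes the measurement with the largest expected one-step gain in predicted performance. Their Theorem 4.1 says that this greedy rule is asymptotically optimal, in the sense that the learned assignment converges to the true best one.

Established proofs for correlated policies of this kind use one or more of the following steps.

1. *Infinite sampling.* The pairs sampled infinitely often are compared with the others, and a contradiction is derived.
2. *A limiting posterior.* The posterior is shown to converge, and the sampling criterion is carried to the limit by continuity.
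3. *Zeros of the criterion.* A posterior at which no measurement has value is shown to leave no doubt about the best decision.

We replace all three by a direct bound at a finite budget. Every REVI score is at least a linear function of a posterior variance and a gap between means. The winning score is at most a constant times the square root of the drop in total variance. These drops telescope, and the bound follows.

The original statement does not say whether the true values are drawn from the prior or fixed, so we prove it under both readings. The first takes a few lines beyond the bound. The second holds for all true values in the support of the prior, which means all true values when the prior covariances are positive definite. For singular priors this condition cannot be dropped.

Section 2 reviews earlier proofs and the ideas we borrow. Section 3 sets out the model, Section 4 contains the theorem and its proof, and Section 5 concludes.

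## 2. Related Work

REVI belongs to the Knowledge Gradient family. Frazier et al. (2008) prove consistency of the Knowledge Gradient for independent beliefs, and Frazier et al. (2009) treat correlated beliefs by studying the limit of the posterior. Frazier and Powell (2011) give a general condition under which every measurement is taken infinitely often. Bect et al. (2019) cover a large class of Gaussian process designs on compact domains. They combine a supermartingale argument with convergence of conditional Gaussian measures and an analysis of the zeros of the criterion. These results are Bayesian.

For several tasks, Pearce and Branke (2017) argue that every pair is sampled infinitely often. They defer the details to an online appendix, which we have not seen. Pearce et al. (2020) take the same route for a generalization of REVI on finite sets, and Ding et al. (2022) prove consistency with continuous covariates. Cakmak et al. (2022) study a different policy in the present model with a positive definite prior. They prove infinite sampling and then, separately, convergence of the posterior mean. For one task with independent alternatives, a non-informative prior and fixed true values, Li and Gao (2022) obtain much sharper rates than ours through a longer analysis of sample counts.

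Our ingredients have precedents. The closest is Scott et al. (2011), who bound a Knowledge Gradient above and below to show that posterior variances vanish, assuming that differences of posterior means stay bounded. Bull (2011) uses two-sided bounds for expected improvement. Srinivas et al. (2010) combine a telescoping potential, the information gain, with the Cauchy–Schwarz inequality. Identity (8) below is the usual error decomposition of ridge regression, as in Abbasi-Yadkori et al. (2011), and Qin et al. (2017) use an analogue of Lemma 4.3 for independent alternatives. Our contribution is Lemma 4.2, which assumes nothing about the means, and the short derivation of the theorem from it.

## 3. Problem Definition

There are $M$ tasks with features $x_1,\dots,x_M$ and weights $w_i>0$, and $A\ge2$ tools. Tool $a$ has an unknown vector of true performances $\zeta_a\in\mathbb R^M$. A sample of the pair $(i,a)$ returns $y=\zeta_{i,a}+\epsilon$, where $\epsilon\sim N(0,\sigma_a^2)$ is fresh noise and $\sigma_a\ge0$ is known. As usual, we realize the noise by giving each pair its own i.i.d. sequence, whose $k$th term is used by the $k$th sample of that pair. These sequences are independent of each other and of $\zeta$.

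The beliefs about the tools are independent, with priors $\mathcal N(\mu_a^0,\Sigma_a^0)$ for arbitrary positive semidefinite $\Sigma_a^0$. After $n$ samples, which generate the $\sigma$-algebra $\mathcal F^n$, the posteriors are $\mathcal N(\mu_a^n,\Sigma_a^n)$. The learned mapping and its predicted performance are

$$S^n(x_i)\in\operatorname*{argmax}_a\mu^n_{i,a},\qquad P^n=\sum_i w_i\max_a\mu^n_{i,a}.$$

We say that $\zeta$ lies in the *support of the prior* if $\zeta_a-\mu_a^0$ is in the column space of $\Sigma_a^0$ for every $a$.

## 4. Methodologies

We first recall the standard Gaussian update. Write $\Sigma^n_{i,a}$ for the $i$th column of $\Sigma^n_a$ and $e_i$ for the $i$th unit vector, and put

$$g=\frac{\Sigma^n_{i,a}}{\Sigma^n_{ii,a}+\sigma_a^2},\qquad \tilde\sigma^n(i,a)=\frac{\Sigma^n_{i,a}}{\sqrt{\Sigma^n_{ii,a}+\sigma_a^2}}.$$

If the denominators vanish then so does the column, and we set both vectors to zero. A sample $y$ at $(i,a)$ changes only the belief about tool $a$:

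$$\mu_a^{n+1}=\mu_a^n+g\,(y-\mu^n_{i,a}),\tag{1}$$

$$\Sigma_a^{n+1}=(I-ge_i^\intercal)\Sigma_a^n=\Sigma_a^n-\tilde\sigma^n(i,a)\tilde\sigma^n(i,a)^\intercal.\tag{2}$$

In particular, posterior variances never increase. Under the current belief, $\mu_a^{n+1}=\mu_a^n+\tilde\sigma^n(i,a)Z$ for a standard normal $Z$, whose distribution function we denote by $\Phi$.

### 4.1. The REVI Policy and Its Variance Bound

The score $\mathrm{REVI}^n(i,a)$ is the expectation of $P^{n+1}-P^n$ under the current belief if $(i,a)$ is sampled next. The policy samples a pair $(i,a)^{n+1}$ of highest score, with ties broken by any rule based on the data so far. Define

$$\Delta^n_{j,a}=\Big|\mu^n_{j,a}-\max_{b\ne a}\mu^n_{j,b}\Big|,\qquad \mathrm h(\Delta,s)=\mathbb E\,(|s|Z-\Delta)^+.$$

Adding $sZ$ to $\mu^n_{j,a}$ changes the largest mean on task $j$ by $sZ+(-sZ-\Delta^n_{j,a})^+$ if tool $a$ leads, and by $(sZ-\Delta^n_{j,a})^+$ otherwise. Both have expectation $\mathrm h(\Delta^n_{j,a},s)$, which gives the formula of Pearce and Branke (2017):

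$$\mathrm{REVI}^n(i,a)=\sum_j w_j\,\mathrm h\big(\Delta^n_{j,a},\tilde\sigma^n_j(i,a)\big).\tag{3}$$

**Theorem 4.1.** *In the model of Section 3, let samples be chosen by REVI, and suppose that either*

*(a) $\zeta$ is drawn from the prior, or*

*(b) $\zeta$ is any fixed point in the support of the prior.*

*Then almost surely $\mu^N_{i,a}\to\zeta_{i,a}$ for all $(i,a)$, and $S^N(x_i)\in\operatorname{argmax}_a\zeta_{i,a}$ for all $i$ and all sufficiently large $N$. In particular, $\lim_{N\to\infty}S^N(x_i)=\operatorname{argmax}_a\zeta_{i,a}$ whenever the best tool is unique.*

Only the convergence of the means needs proof, because each of the finitely many strict inequalities $\zeta_{i,a}>\zeta_{i,b}$ then eventually holds for the means as well.

All we use about $\mathrm h$ is that it is nonnegative and that, for $\Delta,z\ge0$,

$$\Phi(-z)\,(z|s|-\Delta)\;\le\;\mathrm h(\Delta,s)\;\le\;|s|.\tag{4}$$

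This is the expectation of $(z|s|-\Delta)\mathbb 1_{\{Z\ge z\}}\le(|s|Z-\Delta)^+\le|sZ|$.

Let $W=\sum_jw_j$, let $T^n=\sum_a\operatorname{tr}\Sigma_a^n$ be the total variance, and fix $\tau>0$ with $\tau^2\ge\Sigma^0_{ii,a}+\sigma_a^2$ for all $(i,a)$. For $N\ge5$ define $z_N>0$ by $\Phi(-z_N)=N^{-1/2}$. Since $\log\Phi(-z)\sim-z^2/2$, we have $z_N\sim\sqrt{\log N}$.

**Lemma 4.2.** *Under REVI, for every sequence of observations, every pair $(i,a)$ and every $N\ge5$,*

$$\Sigma^N_{ii,a}\;\le\;\frac{\tau}{z_N}\left(\frac{W\sqrt{T^0}}{w_i}+\frac1N\sum_{n=0}^{N-1}\Delta^n_{i,a}\right).\tag{5}$$

*Proof.* Let $n<N$. Variances never increase, so $\tilde\sigma^n_i(i,a)\ge\Sigma^N_{ii,a}/\tau$. By (2), the vector $\tilde\sigma^n$ of the sampled pair has squared length $T^n-T^{n+1}$. In (3), apply the lower bound of (4) to the $i$th term for $(i,a)$, and the upper bound to every term for the sampled pair:

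$$\frac{w_i}{\sqrt N}\left(\frac{z_N\Sigma^N_{ii,a}}{\tau}-\Delta^n_{i,a}\right)\le\mathrm{REVI}^n(i,a)\le\mathrm{REVI}^n\big((i,a)^{n+1}\big)\le W\sqrt{T^n-T^{n+1}}.\tag{6}$$

By concavity of the square root, the average of the right side over $n=0,\dots,N-1$ is at most $W\sqrt{T^0/N}$. Rearranging gives (5). $\square$

### 4.2. True Values Drawn from the Prior

The bound (5) is linear in the gaps, so we can take its expectation.

*Proof of Theorem 4.1(a).* Here $\mu^n_{i,a}=\mathbb E[\zeta_{i,a}\mid\mathcal F^n]$ is a martingale, and $\mathbb E\Delta^n_{i,a}\le\sum_b\mathbb E|\mu^n_{i,b}|\le\sum_b\mathbb E|\zeta_{i,b}|$. Hence (5) gives

$$\mathbb E\,(\mu^N_{i,a}-\zeta_{i,a})^2=\mathbb E\,\Sigma^N_{ii,a}=O(1/z_N)\to0.$$

A martingale that converges in $L^2$ converges almost surely to the same limit (Durrett, 2019). $\square$

This completes the proof under the Bayesian reading.

### 4.3. Fixed True Values

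Part (a) may exclude a set of true values of prior probability zero. To cover every point of the support, we bound the error by the posterior standard deviation. We use the law of the iterated logarithm: the sum of the first $k$ terms of an i.i.d. centered normal sequence is almost surely $O(\sqrt{k\log\log k})$ (Durrett, 2019). Put $\ell_n=\sqrt{\log\log(n+3)}$.

**Lemma 4.3.** *Fix $\zeta$ in the support of the prior. Under any policy there is an almost surely finite $C$ such that, for all $n$ and $(i,a)$,*

$$|\mu^n_{i,a}-\zeta_{i,a}|\le C\,\ell_n\sqrt{\Sigma^n_{ii,a}}.\tag{7}$$

*Proof.* Fix a tool and drop its index. Choose $u^0$ with $\mu^0-\zeta=\Sigma^0u^0$. Let $E^n_j$ be the sum of the noise in this tool's samples on task $j$ up to time $n$. Set $u^n=u^0+E^n/\sigma^2$, or $u^n=u^0$ if $\sigma=0$. Then

$$\mu^n-\zeta=\Sigma^nu^n\tag{8}$$

by induction. Indeed, if the tool is sampled on task $i$ with noise $\epsilon$, then (2) gives $\Sigma^{n+1}e_i=\sigma^2g$, and (1) gives

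$$\mu^{n+1}-\zeta=(I-ge_i^\intercal)(\mu^n-\zeta)+g\epsilon=\Sigma^{n+1}u^n+g\epsilon=\Sigma^{n+1}u^{n+1}.$$

Since $|\Sigma^n_{ij}|\le\sqrt{\Sigma^n_{ii}\Sigma^n_{jj}}$, it remains to show that $\sqrt{\Sigma^n_{jj}}\,|u^n_j|=O(\ell_n)$ for each $j$. The contribution of $u^0_j$ is bounded. The noise contributes only if $\sigma>0$ and task $j$ has received $k$ samples with $1\le k\le n$. Each of these adds $1/\sigma^2$ to $1/\Sigma_{jj}$ by (2), so $\Sigma^n_{jj}\le\sigma^2/k$. The contribution of the noise is therefore at most $|E^n_j|/(\sigma\sqrt k)$, which is $O(\ell_n)$ by the law of the iterated logarithm. $\square$

*Proof of Theorem 4.1(b).* Almost surely, (7) shows that all means, and hence all gaps, are $O(\ell_n)$. Then (5) gives $\Sigma^N_{ii,a}=O(\ell_N/z_N)$. Using (7) again,

$$(\mu^N_{i,a}-\zeta_{i,a})^2=O(\ell_N^3/z_N)\to0.\qquad\square$$

The support condition cannot be dropped. If every $\Sigma^0_a$ is zero, the means never move, and a wrong prior ranking is never corrected.

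### 4.4. Initial Designs and the NEVI and EVI Policies

The policy enters the proof only through Lemma 4.2, so the variants considered by Pearce and Branke (2017) are covered as well.

If a fixed number $n_0$ of samples is first allocated by another rule, such as a Latin Hypercube design, apply Lemma 4.2 with time counted from $n_0$.

The NEVI policy uses only the $i$th term of (3) as the score of $(i,a)$. The chain (6) holds for it unchanged.

The EVI policy uses the score $w_i\mathrm h\big(\Delta^n_{i,a},\sqrt{\Sigma^n_{ii,a}}\big)$. Since

$$\tilde\sigma^n_i(i,a)\le\sqrt{\Sigma^n_{ii,a}}\le\sqrt{\tau\,\tilde\sigma^n_i(i,a)},$$

the lower bound on the scores still applies, and the winning score is at most $W\sqrt\tau\,(T^n-T^{n+1})^{1/4}$. For $N\ge17$, define $z_N$ instead by $\Phi(-z_N)=N^{-1/4}$, so that it is still of order $\sqrt{\log N}$. Averaging gives (5) with $\sqrt{T^0}$ replaced by $(\tau^2T^0)^{1/4}$.

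Both parts of Theorem 4.1 therefore hold in all three cases.

## 5. Conclusion and Future Work

In this article, we derived the consistency of REVI on a finite portfolio from one deterministic bound on the posterior variance. Its expectation settles the case of true values drawn from the prior. Combined with a standard error identity, it settles every fixed point in the support of the prior.

The proof also yields logarithmic convergence rates, which we do not expect to be sharp. Finding the true rates under correlated beliefs is a natural next step. Another is to allow the kernel and noise parameters to be re-estimated during sampling, in which case the total variance need not decrease.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Bect, J., Bachoc, F., and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A):2883–2919.

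Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research*, 12:2879–2904.

Cakmak, S., Gao, S., and Zhou, E. (2022). Contextual ranking and selection with Gaussian processes. arXiv:2201.07782.

Ding, L., Hong, L. J., Shen, H., and Zhang, X. (2022). Knowledge gradient for selection with covariates: Consistency and computation. *Naval Research Logistics*, 69(3):496–507.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th edition. Cambridge University Press.

Frazier, P. I. and Powell, W. B. (2011). Consistency of sequential Bayesian sampling policies. *SIAM Journal on Control and Optimization*, 49(2):712–731.

Frazier, P. I., Powell, W. B., and Dayanik, S. (2008). A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization*, 47(5):2410–2439.

Frazier, P. I., Powell, W. B., and Dayanik, S. (2009). The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing*, 21(4):599–613, with online supplement.

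Li, Y. and Gao, S. (2022). On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847.

Pearce, M. and Branke, J. (2017). Efficient information collection on portfolios. Working paper, University of Warwick. http://wrap.warwick.ac.uk/85566.

Pearce, M., Klaise, J., and Groves, M. (2020). Practical Bayesian optimization of objectives with conditioning variables. arXiv:2002.09996.

Qin, C., Klabjan, D., and Russo, D. (2017). Improving the expected improvement algorithm. *Advances in Neural Information Processing Systems*, 30.

Scott, W., Frazier, P., and Powell, W. (2011). The correlated knowledge gradient for simulation optimization of continuous parameters using Gaussian process regression. *SIAM Journal on Optimization*, 21(3):996–1026.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *Proceedings of the 27th International Conference on Machine Learning*.
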